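\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\Acl}{A_{CL}}
\newcommand{\ttrue}{\theta^{\mathrm{true}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\allowdisplaybreaks

\begin{document}
\title{A short proof of the average performance bound for stochastic MPC with bounded parametric uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictive controller that updates its model optimizes a different cost at every step, which complicates its analysis. Arcari, Iannelli, Carron and Zeilinger bounded the long-run mean square of the state for such a controller. Their setting is a linear system with bounded parametric uncertainty, compact polytopic constraint sets, robust terminal conditions, a quadratic cost and zero-mean i.i.d.\ noise. We give a short proof of their inequality by evaluating the optimized inputs with the cost of the true model. This cost is one fixed quadratic form, and the model mismatch is handled by completing one square. The same argument shows that the average stage cost exceeds the known-model bound by at most a term quadratic in the diameter of the parameter set. Finally, a scalar example shows that one constant cannot take the value assigned to it in the original proof; our proof supplies valid constants.
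\end{abstract}

\section{Introduction}

Model predictive control (MPC) is often applied to plants that are both imperfectly identified and randomly disturbed. Arcari, Iannelli, Carron and Zeilinger~\cite{AICZ} designed a scheme for linear systems in this situation. It covers the unknown parameters with homothetic tubes~\cite{Rakovic,Lorenzen} and the noise with probabilistic reachable sets, and lets measurements act only through the cost~\cite{Hewing}. They state two closed-loop guarantees. The first, recursive feasibility with chance constraint satisfaction, follows from the usual shift of the previous solution. The second bounds the long-run mean square of the state for quadratic costs and zero-mean i.i.d.\ noise. It takes up most of their closed-loop analysis and is the subject of this note.

For a known model, previous work obtains such a bound from the expected decrease of the optimal cost~\cite{Hewing}. For an estimated model, it is customary to follow the optimal cost under the current estimate, as in~\cite{Lorenzen,Lu,AICZ} and, more recently,~\cite{Koehler}. Consecutive values then refer to different models. In~\cite{AICZ}, the resulting prediction error is propagated along the horizon, and the cost difference is split into five terms by a weighted Young inequality. Means and variances are then estimated separately, and the optimal cost is bounded using the piecewise quadratic structure of parametric quadratic programs~\cite{Bemporad}.

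The idea of the present proof is to follow the cost that the \emph{true} model assigns to the optimized inputs. The controller cannot evaluate this quantity, but the analysis can. It is a fixed quadratic form in the state and the input sequence, and under the shift it decreases exactly as for a known model. The estimate matters only when the shifted sequence is replaced by the new optimizer. First-order optimality and a completed square bound both the price and the size of this replacement. Neither the propagation of errors and variances nor any property of the optimal value function is needed, and the state weight may be singular.

The individual tools are known. The joint linear dynamics of the state and the shifted inputs are due to Kouvaritakis, Rossiter and Schuurmans~\cite{KRS}, and Lyapunov functions of this pair are standard in suboptimal MPC~\cite{PRW}. Chisci, Rossiter and Zappa~\cite{Chisci} control the input corrections first and then recover the state from the prestabilized dynamics. Mania, Tu and Recht~\cite{Mania} use strong convexity in proving a loss quadratic in the parameter error for unconstrained linear quadratic control. Our contribution is to combine these tools around the true-model cost. We are not aware of an earlier proof of the bound along these lines.

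Section~\ref{sec:problem} describes the system and Section~\ref{sec:mpc} the controller. Section~\ref{sec:analysis} states both guarantees, and Section~\ref{sec:example} gives an example concerning the constants. The performance bound is proved in Appendix~\ref{app:proof}. All comments on~\cite{AICZ} refer to its arXiv version of May 2022.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|x\|_M^2=x^\top Mx$, and $(a,b)$ for a stacked vector. Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$. For nonnegative integrable random variables $a_k$, let
\[
\av[a_k]=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T}\ev[a_k].
\]
This average is subadditive and unaffected by a shift of $k$.

\section{Problem formulation}
\label{sec:problem}

The setting is that of~\cite{AICZ}. From a given $x_0$, the measured state evolves as
\begin{equation}
x_{k+1}=A(\ttrue)x_k+B(\ttrue)u_k+w_k,
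\label{eq:system}
\end{equation}
where $A(\theta)=A_0+\sum_{j=1}^pA_j[\theta]_j$ and $B(\theta)=B_0+\sum_{j=1}^pB_j[\theta]_j$. The unknown $\ttrue$ lies in a compact polytope $\Theta\subset\mathbb R^p$ of diameter $\Delta$. The noise $w_k$ may be unbounded. For compact polytopes $\mathcal X,\mathcal U$ and all $k\ge0$, one requires
\begin{equation}
\Pr(x_k\in\mathcal X)\ge p_x,\qquad \Pr(u_k\in\mathcal U)\ge p_u.
\label{eq:chance}
\end{equation}
Inputs have the form $u_k=Kx_k+v_k$, and we put $\Acl(\theta)=A(\theta)+B(\theta)K$.

\begin{assumption}
\label{as:K}
Some $P_0\succ0$ satisfies $\Acl(\theta)^\top P_0\Acl(\theta)\prec P_0$ for all $\theta\in\Theta$.
\end{assumption}

The state splits as $x_k=z_k+e_k$, with $z_0=x_0$, $e_0=0$ and
\begin{align*}
z_{k+1}&=\Acl(\ttrue)z_k+B(\ttrue)v_k,\\
e_{k+1}&=\Acl(\ttrue)e_k+w_k.
\end{align*}
The controller uses an estimate $\bar\theta_k\in\Theta$, which may be any measurable function of the data available at time $k$.

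\section{Stochastic MPC with bounded parametric uncertainty}
\label{sec:mpc}

\subsection{Nominal and stochastic error tubes}
The nominal state $z_k$ is enclosed in sets $\Z(s,\alpha)=\{s\}\oplus\alpha\bar\Z$, where $\alpha\ge0$ and $\bar\Z$ is a fixed compact polytope. The error is enclosed in robustified probabilistic reachable sets. These are sets $\E_k$ and $\E^u_k$, computed offline and containing the origin, such that
\begin{equation}
\Pr(e_k\in\E_k)\ge p_x,\qquad\Pr(Ke_k\in\E_k^u)\ge p_u,
\label{eq:prs}
\end{equation}
whichever point of $\Theta$ is the true one. Both equal $\{0\}$ for $k=0$. How they are computed is immaterial for the analysis. They define the tightened polytopes
\[
\mathcal Z_k=\mathcal X\ominus\E_k\subseteq\mathcal X,\qquad
\mathcal V_k=\mathcal U\ominus\E_k^u\subseteq\mathcal U,
\]
and $\mathcal Z_\infty=\bigcap_{k\ge1}\mathcal Z_k$, $\mathcal V_\infty=\bigcap_{k\ge1}\mathcal V_k$.\footnote{In~\cite{AICZ} these intersections are printed with upper limit $N$, but the feasibility argument there needs all $k$. Compactness of the constraint sets is also used there, in the proof of Theorem~2.}

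\subsection{Receding horizon problem}

\begin{assumption}[Terminal set]
\label{as:f}
There is a nonempty polyhedron $\mathcal Z_f$ of pairs $(s,\alpha)$, $\alpha\ge0$, each of which satisfies $\Z(s,\alpha)\subseteq\mathcal Z_\infty$ and $K\Z(s,\alpha)\subseteq\mathcal V_\infty$, and has a successor $(s^+,\alpha^+)\in\mathcal Z_f$ with
\[
\Acl(\theta)\Z(s,\alpha)\subseteq\Z(s^+,\alpha^+)\quad\forall\theta\in\Theta.
\]
\end{assumption}

At time $k$, the controller chooses $\vv=(v_{0|k},\dots,v_{N-1|k})$ and $\Z_{i|k}=\Z(s_{i|k},\alpha_{i|k})$, $1\le i\le N$, by solving
\begin{subequations}
\label{eq:mpc}
\begin{align}
\min\ &\ev\Big[\sum_{i=0}^{N-1}l_k(x_{i|k},u_{i|k})+l_f(x_{N|k})\Big]\label{eq:cost}\\
\text{s.t.}\ &\Z_{i|k}\subseteq\mathcal Z_{k+i},\quad K\Z_{i|k}\oplus\{v_{i|k}\}\subseteq\mathcal V_{k+i},\label{eq:stage}\\
&\Acl(\theta)\Z_{i|k}\oplus\{B(\theta)v_{i|k}\}\subseteq\Z_{i+1|k},\label{eq:tube}\\
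&(s_{N|k},\alpha_{N|k})\in\mathcal Z_f,
\end{align}
\end{subequations}
for all $0\le i<N$ and $\theta\in\Theta$. The tube starts from $\Z_{0|0}=\{x_0\}$, and afterwards from $\Z_{0|k}=\Z_{1|k-1}$. The predictions in the cost are $x_{0|k}=x_k$, $u_{i|k}=Kx_{i|k}+v_{i|k}$ and
\[
x_{i+1|k}=A(\bar\theta_k)x_{i|k}+B(\bar\theta_k)u_{i|k}+w_{k+i},
\]
and the expectation is conditional on the past. A solution is selected measurably from the data at time $k$. Its input sequence is denoted by $\vv_k$, and the first entry is applied as $v_k$.

Imposed at the vertices of $\bar\Z$ and $\Theta$, the inclusions become linear inequalities; \cite{AICZ} encodes \eqref{eq:tube} equivalently with dual variables. The set $\mathcal A_k$ of admissible sequences $\vv$ is therefore a convex polyhedron.

\section{Analysis of closed-loop properties}
\label{sec:analysis}

\subsection{Recursive feasibility and chance constraints}

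The first guarantee is \cite[Thm.~1]{AICZ}. We include the standard argument of~\cite{Hewing,AICZ} for completeness. Let $S$ be the shift that deletes the first entry of an input sequence and appends a zero.

\begin{theorem}[Feasibility and chance constraints]
\label{thm:feas}
Consider system~\eqref{eq:system} under controller~\eqref{eq:mpc}. Let Assumptions~\ref{as:K} and~\ref{as:f} hold, and let \eqref{eq:mpc} be feasible at $k=0$. Then, for all $k\ge0$:
\begin{enumerate}
\item[(i)] problem~\eqref{eq:mpc} is feasible and $S\vv_k\in\mathcal A_{k+1}$;
\item[(ii)] $z_k\in\Z_{0|k}$, and the chance constraints~\eqref{eq:chance} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) At time $k+1$, take the inputs $S\vv_k$ and the sets $\Z_{1|k},\dots,\Z_{N|k}$, followed by the successor of $\Z_{N|k}$. The constraints with $i<N-1$ were imposed at time $k$. The others hold by Assumption~\ref{as:f}.

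(ii) Induction with $\theta=\ttrue$ in \eqref{eq:tube} gives $z_k\in\Z_{0|k}$. By \eqref{eq:stage}, $e_k\in\E_k$ then implies $x_k\in\mathcal X$, and $Ke_k\in\E_k^u$ implies $u_k\in\mathcal U$. Now apply \eqref{eq:prs}.
\end{proof}

\subsection{Average asymptotic cost bound}

Let the costs be
\begin{equation}
l_k(x,u)=l(x,u)=\|x\|_Q^2+\|u\|_R^2,\quad l_f(x)=\|x\|_P^2,
\label{eq:quad}
\end{equation}
where $Q\succeq0$, $R\succ0$ and, with $\bar Q=Q+K^\top RK$,
\begin{equation}
\Acl(\theta)^\top P\Acl(\theta)+\bar Q\preceq P\quad\forall\theta\in\Theta.
\label{eq:lyap}
\end{equation}
Since $\Acl(\theta)$ is stable, this forces $P\succeq0$. As in~\cite{AICZ}, put $D(z,u)=[A_1z+B_1u,\dots,A_pz+B_pu]$ and fix $\mu>0$ with
\[
1/\mu>\sup\{\|D(z,u)\|^2:(z,u)\in\mathcal Z_\infty\times\mathcal V_\infty\}.
\]

\begin{theorem}[Average asymptotic $l_2$-norm bound]
\label{thm:main}
In the setting of Theorem~\ref{thm:feas}, let the cost satisfy \eqref{eq:quad}--\eqref{eq:lyap}, and let the noise be i.i.d.\ with mean zero and covariance $\Sigma_w$. The following hold with constants independent of $x_0$ and of the estimates $\bar\theta_k$.
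\begin{enumerate}
\item[(i)] There is $c>0$ such that
\begin{align}
\av[l(x_k,u_k)]&\le\tr(P\Sigma_w)+c\Delta^2\big(\tfrac1\mu+\tr\Sigma_w\big),\label{eq:avcost}\\
\av[\|x_k\|^2]&\le c\big(\tfrac{\Delta^2}\mu+\tr\Sigma_w\big).\label{eq:avstate}
\end{align}
\item[(ii)] Let $\lambda=\lambda_{\max}(\bar Q)$. There are $c_0,c_1>0$ and nonnegative multiples $\Sigma_0,\Sigma_1$ of $\Sigma_w$ such that, for all $\epsilon_0,\epsilon_1>0$ with $\epsilon_0c_0<\lambda$,
\begin{equation}
\av[\|x_k\|^2]\le
\frac{(1+\epsilon_1)(1+\frac1{\epsilon_0})\frac{c_1}{\mu}\Delta^2+\tr\Sigma}{\lambda-\epsilon_0c_0},
\label{eq:original}
\end{equation}
where $\Sigma=P\Sigma_w+\epsilon_0\Sigma_0+(1+\frac1{\epsilon_0})\Sigma_1$.
\item[(iii)] If $Q\succ0$, then \eqref{eq:original} also holds with $\lambda=\lambda_{\min}(Q)$, $c_1=c$, $\Sigma_0=0$ and $\Sigma_1=c\Delta^2\Sigma_w$.
\end{enumerate}
\end{theorem}

\begin{proof}
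See Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}[\textbf{Relation to the original statement}]
Part (ii) is the inequality of \cite[Thm.~2]{AICZ}. We bound the upper limit, since existence of the limit is not established there or here. The original statement attributes $\Sigma_0$ and $\Sigma_1$ to the parametric uncertainty. If this is taken to mean that $\Sigma_1=0$ when $\Delta=0$, the statement is false, as Section~\ref{sec:example} shows. Part (iii) is a corrected version with that property. For $\Delta=0$, \eqref{eq:avcost} is the known-model bound of~\cite{Hewing}.
\end{remark}

\begin{remark}[\textbf{Dependence of the constants}]
An explicit $c$ is given in \eqref{eq:c}. It does not involve $\Sigma_w$, and it does not grow when $\Theta$ shrinks around $\ttrue$ with the other data fixed. It involves $\mu$ and the constraints only through $\mu\rho^2$, where $\rho$ bounds the nominal states and admissible input sequences. Lemma~\ref{lem:mu} in Appendix~\ref{app:lemma}, which is not needed for Theorem~\ref{thm:main}, removes this dependence if
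\begin{equation}
\|D\|^2\le1/\mu\ \text{ on }\mathcal Z_k\times\mathcal V_k\ \text{ for all large }k.
\label{eq:eventually}
\end{equation}
By compactness, \eqref{eq:eventually} holds whenever the tightened sets decrease with $k$. The proof in~\cite{AICZ} tacitly uses such a condition, since it applies the bound $1/\mu$ to points known only to lie in $\mathcal Z_k\times\mathcal V_k$.
\end{remark}

\section{Illustrative example}
\label{sec:example}

The proof in~\cite{AICZ} builds $\Sigma_1$ from differences of successive estimates, so that $\Sigma_1=0$ for a known model. This value is not admissible in \eqref{eq:original} with $\lambda=\lambda_{\max}(\bar Q)$.

Take a known scalar system, so that $\Delta=0$, with
\[
A=B=Q=R=1,\quad K=-1,\quad P=2,\quad N=1.
\]
Let $x_0=0$, and let $w_k=\pm1$ with equal probability. Here $\Acl=0$ and $\bar Q=2$, so Assumption~\ref{as:K} and \eqref{eq:lyap} hold. Choose $\mathcal X=[-3,3]$, $\mathcal U=[-4,4]$ and, for $k\ge1$, the Chebyshev sets $\E_k=\E_k^u=[-2,2]$ of level $3/4$. With $\bar\Z=[-1,1]$ and $\mathcal Z_f=\{(s,\alpha):\alpha\ge0,\ |s|+\alpha\le1\}$, Assumption~\ref{as:f} holds and $\mathcal A_k=[-1,1]$.

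Up to terms independent of $v$, the cost is $(v-x_k)^2+2v^2$, whose unconstrained minimizer is $x_k/3$. By induction $|x_k|\le3/2$, this minimizer is admissible, and $x_{k+1}=x_k/3+w_k$. Hence $\av[x_k^2]=9/8$. With $\Sigma_1=0$, however, the right side of \eqref{eq:original} tends to $P\Sigma_w/\bar Q=1$ as $\epsilon_0\to0$, whatever $c_0$, $c_1$ and $\Sigma_0$ are.

The step of~\cite{AICZ} that fails here is $l(x_k,u_k)\ge\lambda_{\max}(\bar Q)\|x_k\|^2$. As the example is scalar, using $\lambda_{\min}(\bar Q)$ would not repair it.

\section{Conclusions}

Evaluating the optimized inputs with the true-model cost reduces the performance analysis of~\cite{AICZ} to the known-model cost decrease and one perturbation inequality. For quadratic costs and zero-mean i.i.d.\ noise, this gives the mean-square bound with valid constants, for any causal estimates in $\Theta$ and any $Q\succeq0$. It also gives an average cost bound whose mismatch term is quadratic in the diameter of $\Theta$. The tubes enter only by making the admissible inputs convex and compatible with the shift, and by keeping them and the nominal state bounded.

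\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\subsubsection*{Step 1. The closed loop as a stable linear system}
Put
\[
\xi_k=(x_k,\vv_k),\qquad\delta_k=(0,\vv_k-S\vv_{k-1}),\qquad\delta_0=0,
\]
so that $\delta_k$ is the change made by reoptimizing. Then
\begin{equation}
\xi_{k+1}=\Psi\xi_k+(w_k,0)+\delta_{k+1},
\label{eq:lift}
\end{equation}
where
\[
\Psi=\begin{bmatrix}\Acl(\ttrue)&[\,B(\ttrue)\ \ 0\ \cdots\ 0\,]\\0&S\end{bmatrix}.
\]
As $\Acl(\ttrue)$ is stable and $S^N=0$, the sum $\gamma=\sum_{j\ge0}\|\Psi^j\|$ is finite. If $a_{k+1}=\Psi a_k+b_k$ with $a_0$ deterministic, the triangle inequality applied to $a_k=\Psi^ka_0+\sum_{j<k}\Psi^jb_{k-1-j}$ gives
\[
\Big(\sum_{k=0}^T\ev\|a_k\|^2\Big)^{1/2}\le\gamma\|a_0\|+\gamma\Big(\sum_{k=0}^T\ev\|b_k\|^2\Big)^{1/2}.
\]
Taking $a_k=(e_k,0)$ yields $\av[\|e_k\|^2]\le\gamma^2\tr\Sigma_w$. Taking $a_k=\xi_k$, whose two inputs in \eqref{eq:lift} are orthogonal vectors, yields
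\begin{equation}
\av[\|\xi_k\|^2]\le\gamma^2\big(\tr\Sigma_w+\av[\|\delta_k\|^2]\big).
\label{eq:gain}
\end{equation}
By Theorem~\ref{thm:feas} and \eqref{eq:stage}, $(z_k,\vv_k)$ lies in the compact set $\mathcal X\times(\mathcal U\oplus(-K\mathcal X))^N$. Let $\rho$ be the largest norm on that set. Then $\xi_k=(z_k,\vv_k)+(e_k,0)$ is square integrable and, with $\kappa=2\max\{\mu\rho^2,\gamma^2\}$,
\begin{equation}
\av[\|\xi_k\|^2]\le\kappa\big(\tfrac1\mu+\tr\Sigma_w\big).
\label{eq:apriori}
\end{equation}

\subsubsection*{Step 2. Shifting}
For $\xi=(x,\vv)$, the noise-free $N$-step cost under model $\theta$, including the terminal cost, is a quadratic form $\|\xi\|^2_{H(\theta)}$ with $H(\theta)\succeq0$. Write $H=H(\ttrue)$.

In the true model, the trajectory generated by $\Psi\xi_k$ is that generated by $\xi_k$, with the first step removed and one step of $u=Kx$ appended. By \eqref{eq:lyap}, appending such a step does not increase the cost. Using this once, and then $N$ times starting from horizon zero, gives
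\[
\|\Psi\xi_k\|_H^2\le\|\xi_k\|_H^2-l(x_k,u_k),\qquad\|(w,0)\|_H^2\le\|w\|_P^2.
\]
Since $w_k$ is centered and independent of $\xi_k$, \eqref{eq:lift} implies
\begin{equation}
\ev\|\xi_{k+1}-\delta_{k+1}\|_H^2\le\ev\big[\|\xi_k\|_H^2-l(x_k,u_k)\big]+\tr(P\Sigma_w).
\label{eq:shift}
\end{equation}

\subsubsection*{Step 3. Reoptimizing}
The matrix $H(\theta)$ is polynomial in $\theta$, so it has a Lipschitz constant $L$ on $\Theta$. There is also $h>0$ with $\|(0,\vv)\|_H^2\ge2h\|\vv\|^2$ for all $\vv$. Indeed, from $x=0$ the first nonzero entry of $\vv$ equals the input at that step, which has positive cost because $R\succ0$.

The noise adds to \eqref{eq:cost} only a term independent of $\vv$. Thus $\vv_k$ minimizes $\|(x_k,\vv)\|^2_{H(\bar\theta_k)}$ over the convex set $\mathcal A_k$, which for $k\ge1$ contains $S\vv_{k-1}$. The derivative towards that point is nonnegative, that is, $\delta_k^\top H(\bar\theta_k)\xi_k\le0$. Hence
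\begin{align}
\|\xi_k\|_H^2&-\|\xi_k-\delta_k\|_H^2=2\delta_k^\top H\xi_k-\|\delta_k\|_H^2\nonumber\\
&\le2\delta_k^\top\big(H-H(\bar\theta_k)\big)\xi_k-2h\|\delta_k\|^2\label{eq:vi}\\
&\le\frac{L^2\Delta^2}{h}\|\xi_k\|^2-h\|\delta_k\|^2,\label{eq:reopt}
\end{align}
where the last line uses $\|H-H(\bar\theta_k)\|\le L\Delta$ and $2ab\le ha^2+b^2/h$.

\subsubsection*{Step 4. Summing}
Add \eqref{eq:reopt} at time $k+1$, in expectation, to \eqref{eq:shift}, and average over $k$. The nonnegative terms $\ev\|\xi_k\|_H^2$ telescope. With \eqref{eq:apriori} and $c'=\kappa L^2/h$, this leaves
\begin{multline}
\av\big[l(x_k,u_k)+h\|\delta_{k+1}\|^2\big]\\
\le\tr(P\Sigma_w)+c'\Delta^2\big(\tfrac1\mu+\tr\Sigma_w\big).
\label{eq:master}
\end{multline}
Keeping the first term on the left gives \eqref{eq:avcost}. Keeping the second and inserting it in \eqref{eq:gain} gives \eqref{eq:avstate}, since $\|x_k\|\le\|\xi_k\|$. In both one can take
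\begin{equation}
c=c'+\gamma^2\Big(1+\frac{\|P\|+c'(1+\Delta^2)}{h}\Big).
\label{eq:c}
\end{equation}
This proves (i).

For the remaining parts, take any $c_0>0$ and $\Sigma_0=0$. The right side of \eqref{eq:original} is at least
\[
\big(\tr(P\Sigma_w)+c_1\Delta^2/\mu+\tr\Sigma_1\big)/\lambda.
\]
So (ii) follows from \eqref{eq:avstate} with $c_1=\lambda c$ and $\Sigma_1=\lambda c\Sigma_w$; it is vacuous if $\lambda=0$. Part (iii) follows from \eqref{eq:avcost} and $l(x,u)\ge\lambda_{\min}(Q)\|x\|^2$.\hfill$\square$

\subsection{A supplementary lemma on the constants}
\label{app:lemma}

\begin{lemma}[Constants independent of the constraints]
\label{lem:mu}
Under the hypotheses of Theorem~\ref{thm:main} and condition \eqref{eq:eventually}, inequality \eqref{eq:apriori} holds with a $\kappa$ that depends only on $A_j$, $B_j$, $\Theta$, $\ttrue$, $K$, $Q$, $R$, $P$ and $N$. The same is then true of $c$ and $c_1$.
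\end{lemma}

\begin{proof}
Let $C$ denote constants depending only on these data, as $h$, $L$ and $\gamma$ do. Write $H(\theta)=M(\theta)^\top M(\theta)$, where $M(\theta)\xi$ stacks the noise-free predicted states, inputs and terminal state, weighted by $Q^{1/2}$, $R^{1/2}$ and $P^{1/2}$. Put $G_k=M(\ttrue)-M(\bar\theta_k)$.

For $\vv\in\mathcal A_k$, the true-model trajectory $(\hat z_i,\hat u_i)$ generated by $(z_k,\vv)$ lies in $\mathcal Z_{k+i}\times\mathcal V_{k+i}$ for $i<N$, by \eqref{eq:stage} and \eqref{eq:tube}. The states and inputs under $\bar\theta_k$ are $\hat z_i-\eta_i$ and $\hat u_i-K\eta_i$, where $\eta_0=0$ and
\[
\eta_{i+1}=\Acl(\bar\theta_k)\eta_i+D(\hat z_i,\hat u_i)(\ttrue-\bar\theta_k).
\]
For large $k$, \eqref{eq:eventually} therefore gives $\|G_k(z_k,\vv)\|\le C\mu^{-1/2}$. Applying this to $\vv_k$ and $S\vv_{k-1}$, we obtain
\[
\|G_k\delta_k\|\le C\mu^{-1/2},\qquad\|G_k\xi_k\|\le C(\mu^{-1/2}+\|e_k\|).
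\]
Since $H-H(\bar\theta_k)=G_k^\top M(\ttrue)+M(\bar\theta_k)^\top G_k$, completing squares bounds the right side of \eqref{eq:vi} by
\[
\frac{h}{2\gamma^2}\|\xi_k\|^2+C\big(\tfrac1\mu+\|e_k\|^2\big)-h\|\delta_k\|^2.
\]
Use this in place of \eqref{eq:reopt} when summing; finitely many initial steps do not affect the averages. Inserting the resulting bound on $\av[\|\delta_k\|^2]$ in \eqref{eq:gain} gives
\[
\av[\|\xi_k\|^2]\le\tfrac12\av[\|\xi_k\|^2]+C\big(\tfrac1\mu+\tr\Sigma_w\big).
\]
The left side is finite by Step~1, so $\kappa=2C$ suffices.
\end{proof}

\end{document}
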